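\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newtheorem*{theorem}{Theorem}

\begin{document}

\title{The LOOP Estimator: A Short Proof of Its Mean and Variance Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LOOP estimator of Wu and Gagnon-Bartsch adjusts a randomized experiment for covariates by predicting each unit's potential outcomes from the other units. It is unbiased for every prediction algorithm. Its variance is harder to analyze, because the unit-level estimates share data and are therefore correlated. We give a short, self-contained proof of the results on its mean and variance. The covariance of two unit-level estimates does not change when we subtract from either prediction a quantity that ignores both units' assignments. Different choices of this quantity give the formula for the covariance, an unbiased estimate of it, and the bound $D/(N-1)$ on the average correlation for predictions of degree $D$. The proof allows unequal assignment probabilities and randomized algorithms, and it bounds the average absolute correlation as well as the signed average.
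\end{abstract}

\section{Introduction}

Adjusting a randomized trial for baseline covariates can improve precision, and one would like to justify the adjustment by the randomization alone. Aronow and Middleton \cite{AM} show that an adjustment remains unbiased if it is independent of the treatment assignment, and Wager et al.\ \cite{Wager} construct related adjustments by machine learning. Wu and Gagnon-Bartsch \cite{WG} study the leave-one-out version, which they call the LOOP estimator, with the potential outcomes held fixed.

Their paper has no numbered theorem. We take its main theorem to be its account of the mean and variance of the estimator: unbiasedness, the exact variance, the bound on the correlation terms, and the estimates of the variance components. These results are in Sections 3 and 5 of \cite{WG} and their appendices, and each has its own calculation. Gagnon-Bartsch et al.\ \cite{GB} later give a brief treatment of a single unit, and follow \cite{WG} for the variance of the average. The only proof of the correlation bound that we know in the literature is the one in Appendix B of \cite{WG}.

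The tools we use have a history elsewhere. Bousquet, Klochkov, and Zhivotovskiy \cite{BKZ}, crediting Feldman and Vondr\'ak \cite{FV}, write a covariance as the expected product of two differences, each formed by resampling one observation. Chen, Syrgkanis, and Austern \cite{CSA} use a similar ``double centering'' for debiased machine learning. Our identity (\ref{key}) is this device with the resampled term replaced by an arbitrary one. It is also closely related to the Skorokhod isometry for Bernoulli sequences; see Privault \cite[Proposition 9.3]{Privault}. Our count (\ref{count}) is the standard fact that total influence is at most degree times variance \cite{OD}, and a count of the same kind occurs in \cite{WG}. We claim none of these ideas as new, and we prove each step that we use.

Our contribution is to obtain all of the covariance results for LOOP as substitutions in one identity. This has three benefits: (1) no covariance is ever computed in terms of polynomial coefficients; (2) no case analysis over the assignments of two units is needed; and (3) the correlation bound and the covariance estimate come out in greater generality.

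Section \ref{motivation} describes the idea. Section \ref{loop} states the theorem and proves unbiasedness. Section \ref{imputing} treats imputation by group means. Section \ref{variance} proves the rest of the theorem, Section \ref{dependent} covers dependent assignments, and Section \ref{discussion} compares the proof with earlier ones. The appendices show that the correlation bound is sharp and correct two statements in \cite{WG}.

\section{Motivation}\label{motivation}

Consider two units $i$ and $j$. The error in the estimate for unit $j$ is a prediction error multiplied by a mean-zero function of $j$'s assignment. It is therefore uncorrelated with anything that ignores that assignment. So, when we compute the covariance of the two estimates, we may throw away any part of the prediction for $i$ that ignores $j$.

This leaves us a choice. Throwing away the mean turns the covariance into a correlation times two standard deviations. Throwing away the prediction made without unit $j$ leaves something observable, and so gives an estimator. Throwing away the monomials that do not involve unit $j$ leaves, for most $j$, only a small part of a low-degree polynomial, and so gives a bound.

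\section{The LOOP Estimator}\label{loop}

\subsection{Model and Notation}

There are $N\ge 2$ units. Unit $i$ has fixed covariates and fixed potential outcomes $t_i$ and $c_i$. The assignments $T_1,\dots,T_N\in\{0,1\}$ are independent, with $p_i=P(T_i=1)\in(0,1)$ and $q_i=1-p_i$. We observe $Y_i=T_it_i+(1-T_i)c_i$. Put
\[
\tau_i=t_i-c_i,\qquad \bar\tau=\frac1N\sum_i\tau_i,\qquad
m_i=q_it_i+p_ic_i,\qquad U_i=\frac{T_i}{p_i}-\frac{1-T_i}{q_i}.
\]
The prediction algorithm may use a random seed $\xi$ that is independent of the assignments. We call a random variable \emph{free of $T_i$} if it is a function of $\xi$ and $(T_k)_{k\ne i}$. Such a variable $G$ is independent of $U_i$. Since $\E U_i=0$ and $\E U_i^2=1/(p_iq_i)$,
\begin{equation}\label{rule}
\E(GU_i)=0\qquad\text{and}\qquad \E\left[(GU_i)^2\right]=\frac{\E(G^2)}{p_iq_i},
\end{equation}
whenever $G$ has the corresponding moment.

Let $\hat t_i$ and $\hat c_i$ be imputations of $t_i$ and $c_i$ made without the assignment and outcome of unit $i$, so that they are free of $T_i$. All imputations are assumed to be defined for every assignment vector and to have finite second moments. The LOOP estimator $\hat\tau$ is given by
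\[
\hat m_i=q_i\hat t_i+p_i\hat c_i,\qquad \hat\tau_i=(Y_i-\hat m_i)U_i,\qquad
\hat\tau=\frac1N\sum_i\hat\tau_i.
\]
We write $\MSE(\hat m_i)=\E[(\hat m_i-m_i)^2]$, and similarly for $\hat t_i$ and $\hat c_i$. With $\tilde m_i=\hat m_i-\E\hat m_i$, define, for $i\ne j$,
\[
v_i=\Var(\tilde m_iU_i)=\frac{\Var(\hat m_i)}{p_iq_i},\qquad
\gamma_{ij}=\Cov(\hat\tau_i,\hat\tau_j),\qquad
\rho_{ij}=\Corr(\tilde m_iU_i,\tilde m_jU_j),
\]
taking $\rho_{ij}=0$ if $v_iv_j=0$.\footnote{The main text of \cite{WG} defines $\rho_{ij}$ without centering, while its Appendix B computes with the centered version. Part (b) below needs the centering (see our Appendix \ref{corrections}). We prove part (c) for both versions.} Sums over $i\ne j$ run over ordered pairs, and $\bar\gamma$ and $\bar\rho$ are the averages over these $N(N-1)$ pairs.

Let $\hat m_i^{-j}$ be the imputation of $m_i$ made with both $i$ and $j$ left out; it is free of $T_i$ and $T_j$. Finally, $\hat m_i$ has \emph{degree at most $D$} if it is a polynomial of degree at most $D$ in $(U_k)_{k\ne i}$. The coefficients may be constants, as in \cite{WG}, or square-integrable functions of $\xi$.

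\subsection{The Main Theorem}

\begin{theorem}
For any imputation method as above, the following hold.
\begin{enumerate}
\item[(a)] $\E\hat\tau_i=\tau_i$ and $\Var(\hat\tau_i)=\MSE(\hat m_i)/(p_iq_i)$. Hence $\E\hat\tau=\bar\tau$ and
\begin{equation}\label{var}
\Var(\hat\tau)=\frac1{N^2}\Bigg[\sum_i\frac{\MSE(\hat m_i)}{p_iq_i}+\sum_{i\ne j}\gamma_{ij}\Bigg].
\end{equation}
\item[(b)] $\gamma_{ij}=\Cov(\hat m_iU_i,\hat m_jU_j)=\rho_{ij}\sqrt{v_iv_j}$.
\item[(c)] If every $\hat m_i$ has degree at most $D$, then
\[
\sum_{i\ne j}|\rho_{ij}|\le DN\qquad\text{and}\qquad \sum_{i\ne j}|\gamma_{ij}|\le D\sum_i v_i.
\]
In particular, $\bar\rho\le D/(N-1)$.
\item[(d)] $\hat\gamma_{ij}=(\hat m_i-\hat m_i^{-j})(\hat m_j-\hat m_j^{-i})U_iU_j$ is unbiased for $\gamma_{ij}$.
\item[(e)] Suppose $p_i=p$ for all $i$, and let $q=1-p$, $M_t=\frac1N\sum_i\MSE(\hat t_i)$, and $M_c=\frac1N\sum_i\MSE(\hat c_i)$. Then
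\[
\Var(\hat\tau)\le\frac1N\left[\frac qpM_t+\frac pqM_c+2\sqrt{M_tM_c}\right]+\frac{N-1}{N}\,\bar\gamma,
\]
and $M_t$ and $M_c$ have the unbiased estimates
\[
\tilde M_t=\frac1{Np}\sum_iT_i(\hat t_i-Y_i)^2,\qquad
\tilde M_c=\frac1{Nq}\sum_i(1-T_i)(\hat c_i-Y_i)^2.
\]
\end{enumerate}
\end{theorem}

\subsection{Individual Treatment Effects}

We prove (a) now and the other parts in Section \ref{variance}. The difference $Y_i-m_i$ equals $p_i\tau_i$ when $T_i=1$ and $-q_i\tau_i$ when $T_i=0$. Thus $(Y_i-m_i)U_i=\tau_i$, as observed in \cite{WG}, and so
\begin{equation}\label{error}
\hat\tau_i-\tau_i=-(\hat m_i-m_i)U_i.
\end{equation}
Part (a) is (\ref{rule}) with $G=\hat m_i-m_i$.

\section{Imputing by Group Means}\label{imputing}

Two special cases in \cite{WG} also have a brief proof. They are not needed for the theorem. Let $p_i=p$ and $q=1-p$, and suppose each arm has at least two units. Let $\bar Y_1$ and $\bar Y_0$ be the treated and control means, and let $\hat t_i$ and $\hat c_i$ be the same means computed without unit $i$.

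The leave-one-out means of a list average to the mean of the list. So, over either arm, $\hat m_i$ averages to $q\bar Y_1+p\bar Y_0$. The averages of $\hat\tau_i$ over the two arms are therefore
\[
\frac{\bar Y_1-q\bar Y_1-p\bar Y_0}{p}\qquad\text{and}\qquad
\frac{q\bar Y_1+p\bar Y_0-\bar Y_0}{q}.
\]
Both equal $\bar Y_1-\bar Y_0$, so $\hat\tau$ is the simple difference estimator. The same argument applies within each leaf of a fixed decision tree, provided each leaf has at least two units in each arm. Imputing by leaf means thus gives the post-stratified estimator.

\section{Variance Estimation}\label{variance}

\subsection{The Covariance Terms}

Fix $i\ne j$. We will show that for \emph{any} square-integrable $a_{ij}$ and $a_{ji}$ that are free of both $T_i$ and $T_j$,
\begin{equation}\label{key}
\gamma_{ij}=\E\big[(\hat m_i-a_{ij})U_i\cdot(\hat m_j-a_{ji})U_j\big].
\end{equation}
By (\ref{error}), this is true for $a_{ij}=m_i$ and $a_{ji}=m_j$. Changing $a_{ij}$ by an amount $\delta$, free of $T_i$ and $T_j$, changes the right side by $-\E(GU_j)$, where $G=\delta U_i(\hat m_j-a_{ji})$. This $G$ is free of $T_j$, so the change is zero by (\ref{rule}). The same holds for $a_{ji}$ by symmetry, which proves (\ref{key}).

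For part (b), take $a_{ij}=a_{ji}=0$ to get the first equality. Take $a_{ij}=\E\hat m_i$ and $a_{ji}=\E\hat m_j$ to get the second. In each case both factors in (\ref{key}) have mean zero by (\ref{rule}), so their expected product is their covariance.

For part (d), take $a_{ij}=\hat m_i^{-j}$ and $a_{ji}=\hat m_j^{-i}$.

For part (c), note that $U_k^2$ is an affine function of $U_k$, since $U_k$ takes two values. We may therefore write
\[
\hat m_i=\sum_S B_{iS},\qquad B_{iS}=b_{iS}(\xi)\prod_{k\in S}U_k,
\]
where $S$ runs over sets of at most $D$ units other than $i$. Let $d_{ij}$ be the sum of the terms with $j\in S$. The remaining terms are free of $T_i$ and $T_j$, so we may take their sum as $a_{ij}$. Then
\[
\gamma_{ij}=\E\big[d_{ij}U_i\cdot d_{ji}U_j\big].
\]
By (\ref{rule}), $\E(B_{iS}B_{iS'})=0$ for $S\ne S'$ (use a unit lying in just one of the two sets), and $\E B_{iS}=0$ for $S\neq\emptyset$. Hence $\sum_{S\ne\emptyset}\E B_{iS}^2\le\Var(\hat m_i)$. The term $B_{iS}$ occurs in exactly $|S|\le D$ of the $d_{ij}$, so
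\begin{equation}\label{count}
\sum_{j:\,j\ne i}\E\big[(d_{ij}U_i)^2\big]=\frac1{p_iq_i}\sum_S|S|\,\E B_{iS}^2\le Dv_i.
\end{equation}
For any weights $w_i\ge0$, the inequality $|xy|\le(x^2+y^2)/2$ now gives
\[
\sum_{i\ne j}w_iw_j|\gamma_{ij}|\le\sum_{i\ne j}w_i^2\,\E\big[(d_{ij}U_i)^2\big]\le D\sum_iw_i^2v_i.
\]
The choices $w_i=v_i^{-1/2}$ (with $w_i=0$ if $v_i=0$) and $w_i=1$ give the two bounds in (c).

\subsection{Cross Validation}

For part (e), apply the triangle inequality to $\hat m_i-m_i=q(\hat t_i-t_i)+p(\hat c_i-c_i)$ in the norm $\|x\|=(\frac1N\sum_i\E x_i^2)^{1/2}$. This gives
\[
\frac1N\sum_i\MSE(\hat m_i)\le\big(q\sqrt{M_t}+p\sqrt{M_c}\big)^2,
\]
which we substitute in (\ref{var}). Since $T_i$ is independent of $\hat t_i$, we have $\E[T_i(\hat t_i-Y_i)^2]=p\,\MSE(\hat t_i)$. So $\tilde M_t$ is unbiased, and likewise $\tilde M_c$. This completes the proof of the theorem. \qed

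\subsection{Recovering the Original Statements}

\emph{The uncentered correlation.} By (b), $\Corr(\hat m_iU_i,\hat m_jU_j)$ has the same numerator as $\rho_{ij}$. Its denominator is no smaller, because $\Var(\hat m_iU_i)=\E(\hat m_i^2)/(p_iq_i)\ge v_i$. So (c) also holds for this version.

\emph{Negligibility of $\bar\gamma$.} Let $p_i=p$ be fixed. By (b) and, for imputations of degree at most $D$, by (c),
\begin{equation}\label{negligible}
|\bar\gamma|\le\frac{\max_i\Var(\hat m_i)}{pq}\cdot\frac{\sum_{i\ne j}|\rho_{ij}|}{N(N-1)},
\qquad
|\bar\gamma|\le\frac{D}{pq(N-1)}\cdot\frac1N\sum_i\Var(\hat m_i).
\end{equation}
The assumptions in Appendix A of \cite{WG} give $\max_i\Var(\hat m_i)=O(N^{-\kappa})$ for a constant $\kappa$. The first bound then shows that $N\bar\gamma\to0$ if the average of the $|\rho_{ij}|$ is $o(N^{\kappa-1})$. The second shows that, for fixed $D$, it is enough for the average of the $\Var(\hat m_i)$ to tend to zero. There, \cite{WG} asks this of the maximum.

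\emph{The covariance estimate.} Suppose $\hat t_i$ is fitted to the treated units only and $\hat c_i$ to the controls only, as the calculation in Appendix C of \cite{WG} implicitly assumes. Leaving out $j$ then affects only the fit for $j$'s own arm, so
\[
(\hat m_i-\hat m_i^{-j})U_j=
\begin{cases}
(q_i/p_j)(\hat t_i-\hat t_i^{-j}), & T_j=1,\\
(p_i/q_j)(\hat c_i^{-j}-\hat c_i), & T_j=0.
\end{cases}
\]
Multiplying by the same expression with $i$ and $j$ exchanged shows that $\hat\gamma_{ij}$ is exactly the four-case estimator of \cite{WG}. Part (d) also covers fits that pool the two arms.

\emph{The variance estimate.} Let $n$ be the number of treated units. The estimate used in \cite{WG} omits the $\bar\gamma$ term in (e), and replaces $M_t$ and $M_c$ by $\hat M_t=(Np/n)\tilde M_t$ and $\hat M_c=(Nq/(N-n))\tilde M_c$. For the group means of Section \ref{imputing}, a treated unit has $Y_i-\hat t_i=\frac n{n-1}(Y_i-\bar Y_1)$. This gives their formula $\hat M_t=\frac n{(n-1)^2}\sum_iT_i(Y_i-\bar Y_1)^2$.

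\section{Dependent Treatment Assignments}\label{dependent}

The proof of (a) used only that $\hat m_i$ is independent of $T_i$. Suppose instead of independent assignments that a uniformly random set of $n$ units is treated, with $0<n<N$ fixed, so that $p_i=n/N$. The random drop procedure of \cite{WG} computes $\hat m_i$ without unit $i$ and without one uniformly chosen unit from the opposite arm.

Given either value of $T_i$, the other $N-1$ units then consist of one dropped unit, $n-1$ treated units, and $N-n-1$ controls. Their labelling is invariant in law under permutations, so it is uniform over all such labellings. Thus $\hat m_i$ is independent of $T_i$, and (a) continues to hold. The same argument works for independently randomized blocks, with the extra unit dropped from the block of $i$. As in \cite{WG}, the results on $\gamma_{ij}$ are claimed only for independent assignments.

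\section{Discussion}\label{discussion}

The proof uses the independence rule (\ref{rule}), the inequality $|xy|\le(x^2+y^2)/2$, and the triangle inequality. In \cite{WG}, the covariance formula, the correlation bound, and the covariance estimate require three separate arguments. The bound is proved by multiplying two polynomial expansions, matching their monomials, and applying the Cauchy--Schwarz inequality to normalized coefficients. The estimate is checked by computing four conditional covariances and averaging over four cases. Here all three come from (\ref{key}), with (\ref{count}) as the only further step.

One could also derive the correlation bound by combining the Skorokhod isometry with the influence inequality. That route passes through the gradient and divergence operators, and it expresses $\gamma_{ij}$ in terms of unobserved outcomes, so that part (d) needs another argument. The resampling identity of \cite{BKZ} has the same limitation, since resampling an assignment may call for an unobserved outcome. Leaving $a_{ij}$ arbitrary is what lets a single identity serve all three purposes.

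\appendix

\section{Sharpness of the Correlation Bound}\label{sharp}

In both appendices $p_i=1/2$, so the $\varepsilon_k=U_k/2$ are independent random signs. Any function of the other units' assignments can serve as $\hat m_i$, by setting $\hat t_i$ and $\hat c_i$ equal to it.

For $1\le D\le N-1$, let $\hat m_i$ be the sum of $\prod_{k\in S}\varepsilon_k$ over all sets $S$ of $D$ units other than $i$. Then $\hat m_iU_i$ is twice the sum of $\prod_{k\in R}\varepsilon_k$ over all sets $R$ of $D+1$ units that contain $i$. These products are orthonormal, so
\[
\rho_{ij}=\binom{N-2}{D-1}\Big/\binom{N-1}{D}=\frac D{N-1}\qquad\text{for all } i\ne j.
\]

\section{Two Corrections}\label{corrections}

We state two results differently from the August 2017 version of \cite{WG}. In both cases the literal statement is false.

First, $\gamma_{ij}=\rho_{ij}\sqrt{v_iv_j}$ requires the centered correlation. Let $N=2$, $\hat m_1=1+\varepsilon_2$, and $\hat m_2=1+\varepsilon_1$. Then $\gamma_{12}=v_1=v_2=4$, but $\Corr(\hat m_1U_1,\hat m_2U_2)=1/2$.

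Second, the first bound in (\ref{negligible}) requires absolute values. Appendix A of \cite{WG} uses the signed average, and concludes that $N\bar\gamma\to0$ whenever $\max_i\Var(\hat m_i)=O(1/N)$ and $\bar\rho\to0$. For a counterexample, let $N$ be even and let $\hat m_i=s_i\prod_{k\ne i}\varepsilon_k$, with $s_i=2/\sqrt N$ for even $i$ and $s_i=-1/\sqrt N$ for odd $i$. Then $\Var(\hat m_i)\le4/N$, $\gamma_{ij}=4s_is_j$, and $\rho_{ij}$ is the sign of $s_is_j$. Consequently
\[
\bar\rho=-\frac1{N-1}\to0,\qquad\text{while}\qquad N\bar\gamma=\frac{N-10}{N-1}\to1.
\]
The conclusion drawn in \cite{WG} for polynomials of fixed degree is nevertheless correct, by the second bound in (\ref{negligible}).

\end{document}
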